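# Component Counts on a Polynomial Grid of Radii Do Not Determine the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Cadre and Pelletier estimate the number of connected components of a level set $\{f\ge t\}$ by discarding the observations of low estimated density and counting the components of a neighborhood graph on the rest. They ask whether the graphs built on the whole sample would suffice. We show that the numbers of components of these graphs do not suffice, even if they are known on a deterministic grid of radii $r$ on which $nr^d$ has mesh $n^{-\gamma}$. For all $d\ge2$ and $\gamma<1/d$, we construct two fixed piecewise constant densities, one with a single cluster and one with any prescribed number of clusters, such that the total variation distance between the joint laws of the counts tends to zero. In the plane, for small $\gamma$, both densities can be taken of class $\mathcal C^\infty$, with $t$ a regular value. In every dimension $d\ge2$, again for small $\gamma$, no estimator using at most $n^\gamma$ radii of such a grid is consistent for all Hölder densities satisfying the regularity assumption of Biau, Cadre and Pelletier.

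*Index Terms* — Cluster analysis, Level set, Neighborhood graph, Minimum spanning tree, Lower bound, Continuum percolation.

*AMS Classification:* 62G05, 62G20, 62H30, 60D05.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$. Following Hartigan [10], the clusters at level $t$ are the connected components of $\{f\ge t\}$, and we write $k_f(t)$ for their number. Biau, Cadre and Pelletier [2] keep the observations at which a preliminary density estimator is at least $t$, join those lying within distance $r_n$, and count the components of the resulting graph. This count is consistent for $k_f(t)$ under mild conditions. In a remark credited to a referee, they ask whether the components of the ordinary neighborhood graphs could be used alone. They suggest the connectivity results of Brito, Chavez, Quiroz and Yukich [3] and Penrose [15] as tools.

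Part of the answer is known. Unweighted nearest neighbor graphs are invariant under dilations while $k_f(t)$ is not, so they cannot determine it (see von Luxburg and Alamgir [12] for this loss of scale). For the graph joining points within distance $r$, the *sizes* of the components are informative: Hartigan [11] and Penrose [14] relate the large components to the clusters through continuum percolation. Later procedures, such as those of Maier, Hein and von Luxburg [13] and Chaudhuri, Dasgupta, Kpotufe and von Luxburg [4], retain a step that removes points of low density.

This leaves the statistic on which [2] is built, the *number* of components. As a function of $r$, it is the zeroth Betti curve of topological data analysis, and its jumps are the merge heights of single linkage. Our purpose is to show that, in dimension $d\ge2$, no processing of this curve on a polynomially fine deterministic grid can replace the density estimator.

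The closest earlier work is that of Vishwanath, Fukumizu, Kuriki and Sriperumbudur [19]. They show that, when $nr^d$ converges, the limits of the normalized Betti numbers depend on $f$ only through the law of $f(X_1)$. Fleckenstein and Hellmer [8] prove a converse for the Euler characteristic, and Dłotko, Hellmer, Stettner and Topolnicki [6] observe the resulting loss of power for a particular test.

Equality of these limits does not, however, prevent consistent testing. Compare the uniform law on a cube with the law obtained by cutting the cube in two and moving the halves apart. At $r=n^{-1/d}$, the cut only removes edges, and each isolated edge across it adds a component. The mean count thus rises by at least $cn^{1-1/d}$, whereas both variances are $\mathrm O(n)$ by the Efron–Stein inequality. For $d\ge3$, a single count therefore separates the two laws, although $f(X_1)$ has the same distribution under both.

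A lower bound must consequently control the counts down to the size of their fluctuations, including at radii where part of the sample is critical for percolation. We do this by cutting a piece out of the density and rotating it, an operation borrowed from the mutation of knots (Conway [5]). The cut follows a jump of the density, so that at every radius one of its two sides is far from critical. This gives a total variation bound, valid against all tests, for a fixed pair of piecewise constant densities in every dimension $d\ge2$. Two further arguments, on coarser grids, treat smooth densities in the plane and Hölder densities in all dimensions $d\ge2$.

Section 2 describes the observations and the densities. The theorems are stated and proved in Section 3, and the geometrical results they need are in Appendix A.

## 2 Notation and assumptions

Throughout, $d\ge2$, $\lambda$ is the Lebesgue measure, and $\omega_d=\lambda(B(0,1))$. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the radii.

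For a finite set $\mathcal X\subset\mathbb R^d$, let $\mathcal G(\mathcal X,r)$ be the graph joining points at distance at most $r$, and let $N(\mathcal X,r)$ be its number of components. The sets we consider almost surely have distinct interpoint distances. The *heights* of $\mathcal X$ are the edge lengths of its minimum spanning tree, so that
$$N(\mathcal X,r)=\operatorname{Card}\mathcal X-\#\{\text{heights}\le r\}.\tag{2.1}$$
An edge is absent from the tree exactly when it is the longest edge of some cycle. Moreover, two tree edges at a vertex make an angle of at least $\pi/3$. Hence there is $\kappa=\kappa(d)$ such that
$$\text{adding one point creates at most }\kappa\text{ heights and destroys at most }\kappa.\tag{2.2}$$

Put $\mathcal D_n=\{X_1,\dots,X_n\}$. For $A\subset(0,\infty)$, let $P^A_{f,n}$ be the law of $(N(\mathcal D_n,r))_{r\in A}$. A deterministic set $\mathcal R\subset(0,\infty)$ is called *$(n,\gamma)$-separated* if
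$$|nr^d-nr'^d|\ge n^{-\gamma}\quad\text{for all distinct }r,r'\in\mathcal R\cup\{0\}.$$
The main example is $\{(jn^{-1-\gamma})^{1/d}:j\ge1\}$. Observing the counts on this set amounts to observing $n\ell^d$, rounded up to a multiple of $n^{-\gamma}$, for each of the $n-1$ heights $\ell$.

The regularity condition of [2] is the following.

**Assumption 1** The density is continuously differentiable near $\{f=t\}$, and $\nabla f$ has no zero on this set.

Now fix an integer $k\ge2$. Let $T$ be the rotation by $\pi/k$ in the first two coordinates, let $e_0=(1,0,\dots,0)$, and put $e_j=T^je_0$. The norm
$$|x|_*=\max\Big(\max_j\langle x,e_j\rangle,\ |x_3|,\dots,|x_d|\Big)$$
is $T$-invariant and satisfies $|x|_*\le\|x\|\le\sqrt d\,|x|_*$. Let $\Omega=\{|x|_*\le1\}$. The *mutant* of a function $f$ equals $f\circ T^{-1}$ on $\Omega$ and $f$ elsewhere. The mutant of a set is defined through its indicator.

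**Assumption 2**

(a) The density $f$ is bounded, and $f\circ T=f$ on $\{3/4\le|x|_*\le5/4\}$.

(b) We have $f\ge a_0>0$ on a compact set $W$. Both $W$ and its mutant are connected, and each meets every ball of radius $r\le1$ centered in it in a set of volume at least $c_0r^d$, with $c_0>0$. Every $x\notin W$ with $f(x)>0$ satisfies $|x|_*>2$ and $\operatorname{dist}(x,W)\le1/2$.

(c) The density $f$ equals a constant $\varepsilon>0$ on a ball contained in $\{|x|_*>2\}$.

We use two examples. Let $\Gamma$ be the union of the $k$ disjoint closed polygonal curves with vertices
$$e_{2i}/2,\quad 5e_{2i},\quad 5e_{2i+1},\quad e_{2i+1}/2,\qquad i=0,\dots,k-1.$$
Its mutant $\Gamma'$ is a single closed curve, since the inner sides now join $e_{2i+1}/2$ to $e_{2i+2}/2$. Let $\Pi$ be the closed polygonal curve through all the points $5e_j$; on it, $|x|_*\ge5/2$. Fix $L\ge2$, a small $\theta>0$, and $0<\varepsilon'\le1/(2L)$.

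*The step density.* For a planar set $E$, let
$$E_\theta=\{x\in\mathbb R^d:\operatorname{dist}((x_1,x_2),E)\le\theta,\ |x_i|\le1/2\text{ for }i\ge3\}.$$
Put $W=(\Gamma\cup\Pi)_\theta$ and $b=4d\,\omega_d(6\sqrt d)^d$. Define
$$F=\begin{cases}L&\text{on }\Gamma_\theta\cap\Omega,\\ bL&\text{on }\Gamma_\theta\setminus\Omega,\\ 1/(2L)&\text{on }W\setminus\Gamma_\theta,\\ \varepsilon'&\text{on }\Pi_{2\theta}\setminus W,\end{cases}$$
and $F=0$ elsewhere.

*The smooth density.* Round off the corners of $\Gamma$, so that $\Gamma$ and $\Gamma'$ become smooth, and take $\theta$ smaller than the radii of their tubular neighborhoods. Put $W=B(0,6\sqrt d)$ and
$$F(x)=\chi(x)+\varphi(\operatorname{dist}(x,\Gamma)),$$
where $\chi$ and $\varphi$ are of class $\mathcal C^\infty$ and chosen as follows.

- The function $\chi$ has values in $[0,1/(2L)]$. It equals $1/(2L)$ on $W$ and $\varepsilon'$ on some ball outside $W$, and it vanishes at distance at least $1/4$ from $W$.
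- The function $\varphi$ is nonincreasing, equals $2L$ near $0$, and vanishes on $[\theta,\infty)$. It satisfies $\varphi'<0$ wherever $0<\varphi<2L$.

In both cases, set $t=1/\int F$ and $f=tF$, and let $g$ be the mutant of $f$. For $s\in[t/L,Lt]$, the sets $\{f\ge s\}$ and $\{g\ge s\}$ are tubes around $\Gamma$ and $\Gamma'$. Thus
$$k_f(s)=k\quad\text{and}\quad k_g(s)=1\qquad\text{for all }s\in[t/L,Lt].\tag{2.3}$$
The smooth densities satisfy Assumption 1 at all these levels. Both examples satisfy Assumption 2. The constants $a_0,c_0$ can be chosen independent of $\varepsilon'$, while $\varepsilon\to0$ as $\varepsilon'\to0$.

## 3 Main results

**Theorem 3.1** *Let $d\ge2$, $k\ge2$, $L\ge2$, $t>0$ and $0<\gamma<1/d$. There exist two densities $f,g$ on $\mathbb R^d$, each with finitely many values and compact connected support, which satisfy (2.3) and have the following property. For some positive constants $\Lambda,\delta,C$, for all $n\ge2$, and for every $(n,\gamma)$-separated set $\mathcal R$,*
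$$d_{TV}\big(P^A_{f,n},P^A_{g,n}\big)\le Cn^{-\delta},\qquad\text{where }A=\mathcal R\cup\{r:nr^d\ge\Lambda\log n\}.\tag{3.1}$$

**Theorem 3.2** *There is an absolute constant $\gamma>0$ such that, for $d=2$ and all $k\ge2$, $L\ge2$, $t>0$, properties (2.3) and (3.1) hold for two compactly supported $\mathcal C^\infty$ densities satisfying Assumption 1.*

In both theorems, every estimator $\hat k_n$ computed from the counts on $A$ satisfies
$$\mathbb P_f(\hat k_n\ne k)+\mathbb P_g(\hat k_n\ne1)\ge1-Cn^{-\delta}.$$
It is thus asymptotically no better than a coin toss, even if the density is known to be $f$ or $g$, and however large the contrast $L$ may be.

The densities of Theorem 3.1 satisfy Assumption 1 only because they never take the value $t$. The next result applies to continuous densities in every dimension $d\ge2$.

**Theorem 3.3** *Let $d\ge2$, $k\ge2$, $t>0$ and $0<\gamma<1/(10d^2)$. For each $n$, let $\mathcal R_n$ be an $(n,\gamma)$-separated set with at most $n^\gamma$ elements, and let $\hat k_n$ be a function of $(N(\mathcal D_n,r))_{r\in\mathcal R_n}$. Then there is a compactly supported density $f$, Hölder continuous with exponent $1/(10d^2)$ and satisfying Assumption 1, such that $k_f(t)\in\{1,k\}$ and*
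$$\limsup_{n\to\infty}\mathbb P_f\big(\hat k_n\ne k_f(t)\big)\ge\frac12.$$

By contrast, on this class a kernel estimator with a suitable bandwidth converges uniformly at a polynomial rate, and its gradient converges near $\{f=t\}$. Theorem 3.1 of [2] then shows that one count, taken after thresholding and with $r_n=1/\log n$, is consistent for every such density.

**Remark** Two questions remain open. We do not treat the exact, unrounded values of the heights below $(\Lambda\log n/n)^{1/d}$. Also, for $d\ge3$ we do not obtain a fixed pair of smooth densities: the density in Theorem 3.3 depends on the estimator.

It is enough to prove each theorem for one value of $t$. Indeed, a dilation changes $t$ at will and multiplies every $nr^d$ by a constant, which is absorbed by an arbitrarily small decrease of $\gamma$ and a change of $\Lambda$. We also assume throughout that $n$ is large.

The proofs use a coupling and four lemmas. Let $f$ satisfy Assumption 2 (a), let $g$ be its mutant, and let $0<w\le1/4$. Divide $\mathbb R^d$ into
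$$I=\{|x|_*<1-w\},\qquad S=\{1-w\le|x|_*\le1+w\},\qquad O=\{|x|_*>1+w\},$$
and let $\mathcal X_I,\mathcal X_S,\mathcal X_O$ be the corresponding parts of $\mathcal D_n$. Then
$$\mathcal D'_n=T\mathcal X_I\cup\mathcal X_S\cup\mathcal X_O$$
is a sample from $g$. A component of $\mathcal G(\mathcal X_S,r)$ is called *crossing* if it comes within distance $r$ of both $I$ and $O$. Let $K(r)$ be the number of crossing components.

**Lemma 3.1** *For $0<r\le w$,*
$$N(\mathcal D_n,r)-N(\mathcal D'_n,r)=N(\mathcal X_I\cup\mathcal X_S,r)-N(\mathcal X_I\cup T^{-1}\mathcal X_S,r)+e(r),$$
*where $|e(r)|\le K(r)$.*

**Proof** Form a bipartite multigraph whose vertices are the components of $\mathcal G(\mathcal X_I\cup\mathcal X_S,r)$ and those of $\mathcal G(\mathcal X_S\cup\mathcal X_O,r)$. Each component of $\mathcal G(\mathcal X_S,r)$ gives an edge, joining the two vertices that contain it. No point of $I$ is within distance $r$ of $O$, so this multigraph has $N(\mathcal D_n,r)$ components. Its cycle rank is therefore
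$$N(\mathcal D_n,r)-N(\mathcal X_I\cup\mathcal X_S,r)-N(\mathcal X_S\cup\mathcal X_O,r)+N(\mathcal X_S,r).$$
The edge given by a noncrossing component has an endpoint of degree one, so it lies on no cycle. Hence the cycle rank belongs to $[0,K(r)]$. The same holds with $T\mathcal X_I$ in place of $\mathcal X_I$. Subtract the two expressions, and note that $T\mathcal X_I\cup\mathcal X_S$ is isometric to $\mathcal X_I\cup T^{-1}\mathcal X_S$. $\square$

From now on, put
$$\Lambda=\frac{4^{d+1}}{a_0c_0},\qquad\rho_n=\Big(\frac{\Lambda\log n}{n}\Big)^{1/d}.$$

**Lemma 3.2** *Under Assumption 2 (a) and (b), with probability at least $1-C/n$, we have $N(\mathcal D_n,r)=N(\mathcal D'_n,r)$ for all $r$ such that $nr^d\ge\frac12\Lambda\log n$.*

**Proof** Let $nr_*^d=\frac12\Lambda\log n$. Cover $W$ by at most $Cn$ balls of radius $r_*/4$ centered in $W$. Each ball misses $\mathcal D_n\cap W$ with probability at most $n^{-2}$. So, with probability at least $1-C/n$, every point of $W$ is within $r_*/2$ of $\mathcal D_n\cap W$. Since $W$ is connected, so is $\mathcal G(\mathcal D_n\cap W,r_*)$. The same argument applies to $\mathcal D'_n$ and the mutant of $W$.

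The remaining points are common to both samples and lie at distance more than $1$ from $I$. For $r_*\le r<1$, the two graphs thus coincide once the connected parts just found are contracted. For $r\ge1$, both graphs are connected. $\square$

The next lemma is a version of the masking of counts by binomial noise, as used in data privacy (Dwork et al. [7]).

**Lemma 3.3** *Let $0=r_0<r_1<\dots<r_M$, let $p_j=(r_j^d-r_{j-1}^d)/r_M^d$, and let $p=\min_jp_j$. Let $U_1,\dots,U_J$ be independent, with $U_i^d$ uniform on $[0,2r_M^d]$. Let $V_j$ be the number of the $U_i$ in $(r_{j-1},r_j]$, and let $\mathcal U$ be the multiset of those exceeding $r_M$. If $z\in\mathbb Z^M$ and $\sum_jz_j=0$, then*
$$d_{TV}\big((V+z,\mathcal U),(V,\mathcal U)\big)\le\|z\|\sqrt{\frac2{Jp}}.$$

**Proof** The conditional law of $\mathcal U$ given $V$ depends only on $\sum_jV_j$, which the shift preserves. So it suffices to compare $V+z$ with $V$.

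Generate $V$ by giving each of $J$ items the label $j$ with probability $p_j$, and then retaining it with probability $1/2$. Given the label counts $J_j$, the $V_j$ are independent binomial $(J_j,1/2)$ variables.

Let $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This distance dominates $d_{TV}$, and its square is subadditive over products. If $b_m$ is the binomial $(m,1/2)$ mass function, then
$$d_H^2\big(b_m,b_m(\cdot-1)\big)\le\sum_i\frac{(b_m(i)-b_m(i-1))^2}{b_m(i)+b_m(i-1)}=2\sum_ib_{m+1}(i)\Big(\frac{m+1-2i}{m+1}\Big)^2=\frac2{m+1}.$$
By the triangle inequality, a shift by $z_j$ multiplies this bound by at most $z_j^2$. The conditional total variation distance is thus at most $(2\sum_jz_j^2/(J_j+1))^{1/2}$. We conclude by Jensen's inequality, since $\mathbb E[1/(J_j+1)]\le1/(Jp_j)$. $\square$

The noise will come from rare local configurations of the sample, in the manner of Penrose and Peres [17]. We use the standard comparison with a Poisson process: an event of probability $q$ for the Poisson process of intensity $nf$ has probability at most $3\sqrt n\,q$ for $\mathcal D_n$.

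**Lemma 3.4** *Let $0<\eta<1/4$. Suppose that Assumption 2 holds with $2\cdot7^d\omega_d\Lambda\varepsilon\le\eta$, and that $w\ge\rho_n$. Let $\mathcal R$ be $(n,\gamma)$-separated, let $r_1<\dots<r_M$ be its elements in $(0,\rho_n]$, and assume that $nr_M^d\ge\frac12\Lambda\log n$. Then, for $A=\mathcal R\cup[\rho_n,\infty)$,*
$$d_{TV}\big(P^A_{f,n},P^A_{g,n}\big)\le\frac Cn+Cn^{\eta+(\gamma-1)/2}\sqrt{\log n}\,\bigg[\sqrt{nw}+\mathbb E\Big(\sum_{j=1}^MK(r_j)^2\Big)^{1/2}\bigg].$$

**Proof** Put $r_0=0$, and let $H(\mathcal X)\in\mathbb Z^M$ list the numbers of heights of $\mathcal X$ in the intervals $(r_{j-1},r_j]$. Call a height *long* if it exceeds $r_M$. By (2.1), the counts on $A$ are determined by $H$ and the long heights. Set $Z=H(\mathcal D_n)-H(\mathcal D'_n)$.

We first bound $Z$. By Lemma 3.1,
$$\|Z\|\le\big\|H(\mathcal X_I\cup\mathcal X_S)-H(\mathcal X_I\cup T^{-1}\mathcal X_S)\big\|+2\Big(\sum_jK(r_j)^2\Big)^{1/2}.$$
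Condition on $\mathcal X_I$ and on $m=\operatorname{Card}\mathcal X_S$. The points of $\mathcal X_S$ are then independent, with a $T$-invariant law. So the two vectors inside the norm have the same conditional law, and in particular the same mean.

By (2.2), replacing one point changes $H$ by at most $4\kappa$ in norm. The Efron–Stein inequality [18], summed over the coordinates, bounds the total conditional variance of each vector by $8\kappa^2m$. Since $\mathbb Em\le Cnw$, we obtain
$$\mathbb E\|Z\|\le C\sqrt{nw}+2\,\mathbb E\Big(\sum_jK(r_j)^2\Big)^{1/2}.\tag{3.2}$$

We next extract the noise. Let $u^d=2r_M^d$, and place at least $cn/\log n$ disjoint balls of radius $7u$ inside the ball of Assumption 2 (c). Call one of them *good* if its sample points, after centering and division by $u$, form a cage in the sense of Appendix A.

Under the Poisson process of intensity $nf$, each ball contains on average at most $\eta\log n$ points. A cage prescribes a fixed number of points, each in a region whose mean number of points tends to infinity. Hence each ball is good with probability at least $n^{-\eta}$, independently of the others. By Chernoff's bound and the Poisson comparison, the number $J$ of good balls for $\mathcal D_n$ satisfies
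$$\mathbb P(J<n^{1-2\eta})\le C/n.\tag{3.3}$$

Let $\mathcal F$ be generated by the list of good balls and by all sample points other than the free points of the cages. Given $\mathcal F$, the free points are independent and uniform in half-balls of radius $u$. Their distances $U_1,\dots,U_J$ to their anchors are therefore distributed as in Lemma 3.3.

By Proposition A.1, each free point is a leaf attached to its anchor, in the minimum spanning trees of both $\mathcal D_n$ and $\mathcal D'_n$. Deleting leaves from a minimum spanning tree gives the minimum spanning tree of the remaining points. So the heights of each sample consist of an $\mathcal F$-measurable multiset together with $U_1,\dots,U_J$.

It follows that $Z$ is $\mathcal F$-measurable, and so is the event $E$ that both samples have the same long heights. Lemma 3.2 gives $\mathbb P(E^c)\le C/n$. On $E$ we have $\sum_jZ_j=0$, because both samples have $n-1$ heights. Apply Lemma 3.3 conditionally on $\mathcal F$, with $p\ge n^{-\gamma}/(\Lambda\log n)$. Together with (3.2) and (3.3), this proves the lemma. $\square$

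In the next two proofs, we add one radius to $\mathcal R$ if necessary, so that $nr_M^d\ge\frac12\Lambda\log n$. Separation gives $M\le\Lambda n^\gamma\log n$.

**Proof of Theorem 3.1** Take the step density, $w=n^{-1/d}(\log n)^2$, and $\eta=(1/d-\gamma)/4$. Since $\Lambda$ does not depend on $\varepsilon'$, we can choose $\varepsilon'$ so small that Lemma 3.4 applies.

By Proposition A.2 and the bound $K(r)\le n$, we have $\mathbb EK(r_j)^2\le C$. Hence the expectation in Lemma 3.4 is at most $C\sqrt M\le C\sqrt{nw}$, where we used $\gamma<1/d\le1-1/d$. The total variation distance is thus at most
$$\frac Cn+Cn^{\eta+(\gamma-1/d)/2}(\log n)^{3/2}\le Cn^{-\eta}(\log n)^{3/2}.\qquad\square$$

**Proof of Theorem 3.2** Take the smooth density, $w=2n^{-2/5}$, and $\gamma=\eta=\alpha/80$, where $\alpha$ is given by Proposition A.3. Choose $\varepsilon'$ as before. Since $r_j\ge n^{-(1+\gamma)/2}$, that proposition gives
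$$\mathbb E\Big(\sum_jK(r_j)^2\Big)^{1/2}\le\sum_j\mathbb EK(r_j)\le Cn^{1/2+3\gamma/2-\alpha/20}\log n.$$
This bound dominates $\sqrt{nw}=\mathrm O(n^{3/10})$. By Lemma 3.4, the total variation distance is at most
$$Cn^{\eta+2\gamma-\alpha/20}(\log n)^{3/2}=Cn^{-\alpha/80}(\log n)^{3/2}.\qquad\square$$

For smooth densities in higher dimensions we only use the trivial bound $K(r)\le\operatorname{Card}\mathcal X_S$, so more noise is needed. We obtain it by randomizing the density at a sequence of scales and applying Fatou's lemma, a classical scheme for individual lower bounds (see Györfi, Kohler, Krzyżak and Walk [9], Chapter 3).

**Proof of Theorem 3.3** After the dilation described above, we may work with $\gamma=1/(10d^2)$. Let $f_0$ be the smooth density with $L=2$. Choose disjoint balls $B_1,B_2,\dots$ in $\{1/4<\operatorname{dist}(x,W)<1/2\}$, where $f_0$ vanishes.

We construct independent random functions $h_m\ge0$, supported in $B_m$ and tuned to sample sizes $n_1<n_2<\cdots$. We then put
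$$h=\sum_mh_m,\qquad f_h=\Big(1-\int h\Big)f_0+h,$$
and let $g_h$ be the mutant of $f_h$.

We shall have $h\le n_1^{-\gamma}$, so $h<t$ and $\int h\le1/2$ if $n_1$ is large. By (2.3), $f_h$ and $g_h$ then have $k$ clusters and one cluster at level $t$, respectively, and both satisfy Assumption 1. Moreover, $f_h$ satisfies Assumption 2 (a) and (b) with constants independent of $h$. We define $\Lambda$ and $\rho_n$ from these constants, and take $w=\rho_n$.

*Construction of $h_m$.* Write $n=n_m$, and set
$$\beta=n^{-1/d-2\gamma},\qquad\sigma=n^{-1/d+\gamma}.$$
Let $r_1<\dots<r_M$ be the elements of $\mathcal R_n$ in $(0,\rho_n]$. If $M=0$, take $h_m=0$; the bound (3.5) below then follows from Lemma 3.2. Otherwise, note that each $r_i$ is at distance at least
$$\min\Big(\rho_n,\ \frac{n^{-1-\gamma}}{d(2\rho_n)^{d-1}}\Big)\ge10\beta$$
from the other elements of $\mathcal R_n\cup\{0\}$. Since $\operatorname{Card}\mathcal R_n\le n^\gamma$, one of the numbers $\Delta=(10d+5j)\sigma$, with $j$ an integer in $[0,n^\gamma]$, satisfies
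$$\mathcal R_n\cap[\Delta-2\sigma,\Delta+2\sigma]=\emptyset.$$

Place the origin at the center of $B_m$. Let $q$ be the largest odd integer such that $[-(q+2)\Delta,(q+2)\Delta]^d\subset B_m$, and consider the sites $\Delta z$, $z\in\{-q,\dots,q\}^d$. A *bump of radius $v$* is a translate of $x\mapsto n^{-\gamma}(1-\|x\|/v)_+$.

At each site for which $z$ has an odd coordinate, put a bump of radius $\sigma$, called a *hub*. The other sites, at least $cn^{1-2d\gamma}$ in number, are called *pair sites*. Distribute the labels $1,\dots,M$ among them as evenly as possible.

At a pair site with label $i$, put two bumps of radius $\beta$, symmetrically about the site along a fixed direction. Their centers are at distance $r_i+3\beta$ if the site is *open*, and $r_i-3\beta$ otherwise. To choose the states, draw $\pi_1,\dots,\pi_M$ independently and uniformly in $[0,1]$, and then open each site with label $i$ independently with probability $\pi_i$.

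Let $h_m$ be the sum of these bumps. Each bump lies within $\sigma$ of its site. Each is $\gamma$-Hölder with constant $1$, because $n^{-\gamma}\le\beta^\gamma$. The supports are disjoint, so $h$ is $\gamma$-Hölder as well.

*The counts.* Let $\mathcal F$ be generated by the $h_{m'}$ with $m'\ne m$, the sample points outside the pair sites, and the number of points in each bump of each pair site. The masses of the bumps do not depend on the states, so $\mathcal F$ is independent of the states.

Let $J_i$ be the number of sites with label $i$ whose two bumps are both occupied, and let $V_i$ be the number of those that are open. A binomial variable with a uniform success probability is uniformly distributed. Thus, given $\mathcal F$, the $V_i$ are independent and uniform on $\{0,\dots,J_i\}$.

The mean number of points is at least $cn^\gamma$ in a hub, and of order $n^{-(2d+1)\gamma}$ in a small bump. Each label has at least $cn^{1-(2d+1)\gamma}$ sites. By Chernoff's bound and the Poisson comparison, the event
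$$E=\Big\{\text{all hubs are occupied, and }\min_iJ_i\ge n^{1-(6d+4)\gamma}\Big\}$$
has probability tending to $1$.

We claim that, on $E$, there are $\mathcal F$-measurable functions $G,G'$ such that, for $r\in\mathcal R_n$,
$$N(\mathcal D_n,r)=G(r)+\sum_iV_i\mathbf 1_{\{r=r_i\}},\qquad N(\mathcal D'_n,r)=G'(r)+\sum_iV_i\mathbf 1_{\{r=r_i\}}.\tag{3.4}$$

Suppose first that $r<\Delta-2\sigma$. The points at a pair site then have no neighbor elsewhere, and the points of a small bump are all adjacent. A site with one occupied bump contributes one component. A site with label $i$ and two occupied bumps contributes two components if $r<r_i$, and one if $r>r_i$. At $r=r_i$, it contributes two if it is open and one otherwise. This gives (3.4).

Suppose now that $r>\Delta+2\sigma$. Since $d\ge2$, the points of the hubs form a connected subgraph, and every point at a pair site is adjacent to it. Let $x\notin B_m$ and let $y$ be a pair site, so that $\|x-y\|_\infty\ge2\Delta$. Moving from $y$ toward $x$ by $\Delta$, in a coordinate realizing this norm, we reach a hub site $y'$ with
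$$\|x-y\|-\|x-y'\|\ge\frac{2\Delta\|x-y\|_\infty-\Delta^2}{2\|x-y\|}\ge\frac{3\Delta}{4\sqrt d}\ge2\sigma.$$
Hence a point outside $B_m$ that is adjacent to a point at a pair site is also adjacent to a point of a hub. Deleting all the points at pair sites therefore leaves the count unchanged, and (3.4) holds again.

*Conclusion.* Let $Z(r)=N(\mathcal D_n,r)-N(\mathcal D'_n,r)$, which equals $G(r)-G'(r)$ on $E$. By Lemma 3.2, $Z$ vanishes on $(\rho_n,\infty)$ with probability at least $1-C/n$. By Lemma 3.1, (2.1) and (2.2), we have $|Z(r_i)|\le C\operatorname{Card}\mathcal X_S$, so $\mathbb E|Z(r_i)|\le Cn\rho_n$.

Shifting the uniform law on $\{0,\dots,J\}$ by $z$ changes it by at most $|z|/(J+1)$ in total variation. So (3.4) gives, for the laws averaged over $h$,
$$d_{TV}\big(\mathbb E_hP^{\mathcal R_n}_{f_h,n},\ \mathbb E_hP^{\mathcal R_n}_{g_h,n}\big)\le\mathbb P(E^c)+\frac Cn+Cn^{(6d+5)\gamma-1/d}\log n.\tag{3.5}$$
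Since $(6d+5)\gamma<1/d$, the right-hand side tends to $0$, uniformly in the choice of the other $h_{m'}$. We take $n_m$ so large that it is at most $1/m$. Then, for $n=n_m$,
$$\mathbb E_h\big[\mathbb P_{f_h}(\hat k_n\ne k)+\mathbb P_{g_h}(\hat k_n\ne1)\big]\ge1-\frac1m.$$
By Fatou's lemma for bounded sequences, the upper limit of the bracket has expectation at least $1$. It is therefore at least $1$ for some $h$, and one of $f_h,g_h$ is the required density. $\square$

## A Geometrical results

Fix a maximal $1$-separated subset of the sphere $\{\|x\|=6\}$ containing $6e_0$. Let $\Sigma$ consist of this subset and the points $0$, $2e_0$, $4e_0$. A *cage* is a subset of $B(0,7)$ made up of the following points:

- one point within distance $1/10$ of each element of $\Sigma$, those associated with $0$ and $2e_0$ being denoted by $y$ and $y'$;
- one further point $x$ in the half-ball $\{x:\|x-y\|\le1,\ \langle x-y,y'-y\rangle\le0\}$.

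We call $x$ the *free point* and $y$ the *anchor*. The set determines these roles: $x$ and $y$ are its only points in $B(0,1.1)$, and $y$ is the one closer to $y'$.

**Proposition A.1** *If $\mathcal X$ is finite and $\mathcal X\cap B(0,7)$ is a cage, then $x$ is a leaf of the minimum spanning tree of $\mathcal X$, attached to $y$.*

**Proof** For each $z\in\mathcal X\setminus\{x,y\}$, we find a cycle in which $xz$ is the longest edge.

For $z=y'$, use the triangle $xyy'$, since $\|x-y'\|^2\ge\|x-y\|^2+\|y-y'\|^2$.

The unit balls around the chosen points of the sphere cover that sphere, which is connected. Hence every point of the cage can be reached from $x$, through $y$, by steps of length at most $2.2$. This settles the other points $z$ of the cage, for which $\|x-z\|\ge2.8$.

Finally, let $\|z\|>7$. Some point of the cage is within $\|z\|-4.9$ of $z$, whereas $\|x-z\|\ge\|z\|-1.1>2.2$. This again gives the required cycle. $\square$

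The next proof combines path counting with a separation argument that is standard in continuum percolation (see Penrose [16], Chapters 9 and 10). It uses the unicoherence of a box: if a box is the union of two closed connected sets, then their intersection is connected.

**Proposition A.2** *For the step density and $w=n^{-1/d}(\log n)^2$, we have $\mathbb P(K(r)>2k)\le n^{-3}$ for all large $n$ and all $0<r\le\rho_n$.*

**Proof** The support of $f$ meets $S$ in $2k$ rectangular boxes, whose mutual distances are bounded below. It suffices to show that a given box is unlikely to contain two crossing components.

In this box, $\xi=|x|_*-1$ is an affine coordinate ranging over $[-w,w]$. The density equals some $a>0$ for $\xi\le0$, and $ba$ for $\xi>0$. Put $m=\lfloor w/r\rfloor-2$, so that $m\ge c(\log n)^{3/2}$.

Suppose first that $na\omega_dr^d\le1/2$. A crossing component contains a self-avoiding path of $m$ steps in $\{\xi\le0\}$. The expected number of such paths is at most $n(na\omega_dr^d)^m\le n2^{-m}$.

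Suppose now that $na\omega_dr^d>1/2$, and let $Q$ be the half $\{\xi\ge0\}$ of the box. Two crossing components give distinct components $C_1,C_2$ of $\mathcal G(\mathcal D_n\cap Q,r)$, each reaching from $\{\xi\le r\}$ to $\{\xi\ge w-r\}$. The sets
$$Q_i=\{x\in Q:\operatorname{dist}(x,C_i)\le r/2\},\qquad i=1,2,$$
are closed, connected and disjoint.

Let $Y$ be the component of $Q\setminus Q_1$ containing $Q_2$. Both $\overline Y$ and $Q\setminus Y$ are closed and connected, so their intersection $\partial Y$ is connected. Its points are at distance exactly $r/2$ from $C_1$. Every section $\{\xi=v\}$ of $Q$ with $r\le v\le w-r$ is convex and meets both $Q_1$ and $Q_2$, so it meets $\partial Y$.

Divide $Q$ into congruent cells with sides between $r/(6\sqrt d)$ and $r/(3\sqrt d)$. There are at most $Cn$ of them. A cell meeting $\partial Y$ contains no sample point. Indeed, such a point would be within $5r/6$ of $C_1$ and would thus belong to $C_1$, placing a point of $\partial Y$ within $r/3$ of $C_1$.

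There is consequently a chain of $m$ distinct empty cells, each touching the next. The number of possible chains is at most $Cn3^{dm}$. By the choice of $b$, a given chain is empty with probability at most
$$\exp\Big(-mnba\big(r/(6\sqrt d)\big)^d\Big)\le\exp(-2dm).$$
In both cases the probability is at most $Cn2^{-m}$, which proves the proposition. $\square$

In the plane we use the box-crossing theorem for discs of fixed radius centered at the points of a homogeneous Poisson process (Ahlberg, Tassion and Teixeira [1], Theorem 1.1 (ii)). It states that, at the critical intensity and for each aspect ratio, the probability of an occupied left-right crossing of a rectangle stays bounded away from $0$ and $1$ as the rectangle grows.

By monotonicity and the FKG inequality, a large annulus of fixed shape then contains a circuit around its center with probability bounded below. The circuit is occupied if the intensity is at least critical, and vacant otherwise. Well separated annuli are independent. Hence there are absolute constants $C$ and $\alpha\in(0,1)$ such that, for discs of radius $r/2$, for every intensity, and for $r\le\ell'\le\ell$,
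$$\mathbb P\big(\text{no occupied or vacant circuit surrounds }0\text{ in }\{\ell'\le\|x\|\le\ell\}\big)\le C(\ell'/\ell)^\alpha.\tag{A.1}$$

**Proposition A.3** *Let $d=2$. For the smooth density and $w=2n^{-2/5}$, we have $\mathbb EK(r)\le Cn^{-\alpha/20}/r$ for all large $n$ and all $0<r\le\rho_n$.*

**Proof** Put $\ell=n^{-2/5}$ and $\ell'=n^{-9/20}$. Divide the polygon $\partial\Omega$ into at most $C/\ell'$ segments of length at most $\ell'$. Identify each component of $\mathcal G(\mathcal X_S,r)$ with the union of the discs of radius $r/2$ around its points. Every crossing component meets some segment. Points of different components are more than $r$ apart, so at most $C\ell'/r$ components meet a given segment.

Let $y$ be the midpoint of a segment, so that $B(y,2\ell)\subset S$. If two crossing components meet this segment, both traverse the annulus $\{\ell'\le\|x-y\|\le\ell\}$. The annulus then contains no vacant circuit around $y$. It contains no occupied one either, since that would join the two components.

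Since $f$ is Lipschitz, the restriction of $\mathcal D_n$ to $B(y,2\ell)$ is within
$$Cn\ell^4+Cn\ell^3\le Cn^{-1/5}$$
in total variation of a homogeneous Poisson process of intensity $nf(y)$. The first term comes from the Poisson approximation of the number of points, and the second from the variation of $f$.

By (A.1), two crossing components thus meet the segment with probability at most $Cn^{-\alpha/20}$. Summing over the segments,
$$\mathbb EK(r)\le\frac C{\ell'}\Big(1+\frac{\ell'}r\,n^{-\alpha/20}\Big)\le\frac{Cn^{-\alpha/20}}r,$$
where the last step uses $r\le\rho_n$ and $\alpha<1$. $\square$
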